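# Conditioning a Fixed Convolutional Flow Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained normalizing flow can serve as the prior for an inverse problem only if its posterior can be sampled. Known hardness results for this task write a hard instance into a network that grows with the input, so they say nothing about any one model. Assuming that learning parity with noise is hard, we show that inpainting is intractable for one explicit convolutional coupling layer with 19 channels. The noise level is constant, and the observed image is drawn from the model itself. The result survives small perturbations of the weights and random changes to the mask. It also holds for sufficiently wide layers with random weights. For the explicit layer, the posterior mean is almost exact on two hidden channels, while efficient estimators do essentially no better than predicting zero. Finally, we give a multiscale flow with finitely many distinct weights for which plain denoising has an intractable posterior.

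## 1 Introduction

We study whether a given flow model can be reused for inverse problems. The model generates an image $x=f(z)$ from Gaussian noise. We see noisy measurements $y$ and want samples from $p(x\mid y)$.

Whang, Lindgren and Dimakis (2021) proved that conditioning an additive coupling flow on some of its coordinates is NP-hard. They responded by smoothing the observation with Gaussian noise and training a second flow, the pre-generator, by variational inference. Their hard instance stores a Boolean formula in the weights and conditions on a very unlikely value. Gupta et al. (2024) proved hardness for typical noisy measurements, but their prior contains a circuit for a one-way function.

Image flows look different. They apply a small convolutional network at every pixel, and there is good reason to hope that this locality makes inference easy. Noise corrupts a constant fraction of all local relations, which should destroy any long computation hidden in the image. Moreover, for discrete models on lattices, revealing any small fraction of the variables lets a local algorithm estimate the rest almost optimally (El Alaoui and Montanari, 2021).

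We show that locality, weight sharing, smoothing and typical observations, even taken together, do not make conditioning tractable. All our lower bounds assume the hardness of learning parity with noise (LPN).

**Our contributions:**

- We give one convolutional coupling layer, independent of the image size, for which smoothed inpainting is hard on the model's own samples. Hardness holds throughout a neighborhood of this flow, and persists when random extra pixels are revealed (Theorem 1).
- For the same layer, we show an essentially maximal gap between the minimum mean square error and the error of efficient estimators (Theorem 2).
- We remove the mask as well. For one multiscale flow with tied weights, sampling the posterior given $y=x+\sigma\xi$ is hard. The only input is a noisy sample from the model (Theorem 3).
- We extend the result to wide randomly initialized layers (Corollary 4). Under exponential LPN, the cost on $w\times w$ images is $2^{w}$ up to logarithmic factors in the exponent (Proposition 5).

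## 2 Background

### 2.1 Convolutional Flows

An image is an array in $\mathbb R^{w\times w\times c}$. A *coordinate* is one channel of one pixel. A flow is a bijection $x=f(z)$ with $z\sim\mathcal N(0,I)$, where $f$ and $f^{-1}$ are efficiently computable. An additive coupling layer (Dinh et al., 2015) leaves some channels unchanged and adds a function of them, the *conditioner*, to the others.

Let $N(v)$ be the square window of radius $\ell$ around pixel $v$. A flow is *convolutional with radius $\ell$ and rule $\Phi$* if $x_v$ depends only on $z_{N(v)}$, and equals $\Phi(z_{N(v)})$ whenever the window fits in the image. The rule does not depend on $w$. Any fixed stack of zero-padded convolutional coupling layers has this form.

### 2.2 Conditional Inference

For a set $M$ of coordinates, the inpainting observation is
$$y=x_M+\sigma\xi,\qquad x=f(z),\quad \xi\sim\mathcal N(0,I).$$
A sampler is a randomized circuit with output law $q(\cdot\mid y)$. It receives $y$, the mask, and the randomness used to build the mask. It is *efficient* if its size is polynomial in $w$. This covers any polynomial-time training of a pre-generator, amortized or not. The variational objective of Whang et al. is $D_{\rm KL}(q(\cdot\mid y)\,\|\,p(\cdot\mid y))$.

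We suppress rounding. Our reductions use only linear algebra over $\mathbb F_2$ and sampling from explicit densities in bounded dimension, so polynomially many bits make the rounding error negligible.

### 2.3 Learning Parity with Noise

An LPN instance is a pair $(\bar G,\bar G\bar s+\nu)$. Here $\bar G\in\mathbb F_2^{8n\times n}$ and $\bar s\in\mathbb F_2^n$ are uniform, and $\nu$ has independent Bernoulli$(\eta)$ entries.

The **LPN assumption** says that, for every constant $\eta\in(0,1/2)$, polynomial-size circuits find $\bar s$ with probability $n^{-\omega(1)}$ (see Blum et al., 1993). The **exponential LPN assumption** says that circuits of size $2^{cn}$ succeed with probability at most $2^{-cn}$, for some $c=c(\eta)>0$ and all large $n$.

## 3 Hardness of Conditional Sampling

Draw each pixel as a square cell. Place its first latent channel on its top side and its second on its left side. Every side $e$ of an interior cell then carries one latent $z_e$. Define
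$$a\boxplus b=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(ab)\min(|a|,|b|).$$
For each of the 15 nonempty sets $S$ of sides of a cell, let $\varphi_S$ be the $\boxplus$-sum of $z_e$ over $e\in S$.

The flow $f_K$ leaves the first two channels unchanged. It has 15 channels
$$x_{v,S}=z_{v,S}+K\varphi_S,$$
and two more, to which it adds $K|z_{\rm top}|$ and $K|z_{\rm left}|$. This is one additive coupling layer. Its conditioner has a $2\times2$ receptive field and two hidden ReLU layers. Both $f_K$ and its inverse are $O(1+K)$-Lipschitz at every image size.

**Theorem 1.** *Assume LPN. For every $\sigma>0$ and $\ell\ge1$ there are constants $K,R,\delta,\rho,\gamma>0$ and an efficiently samplable random mask $M_0$ for each $w$, with the following property.*

*Let $f$ be any 19-channel convolutional flow of radius $\ell$ whose rule differs from that of $f_K$ by at most $\delta$ in each output, on windows with entries in $[-R,R]$. Obtain $M$ from $M_0$ by flipping the membership of each coordinate independently, with any fixed probability in $[0,\rho]$. Then, for every efficient sampler and all large $w$:*

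1. $\mathbb E\,d_{\rm TV}\big(q(\cdot\mid y),p(\cdot\mid y)\big)\ge1-w^{-\omega(1)}$.
2. $\mathbb E\,D_{\rm KL}\big(q(\cdot\mid y)\,\|\,p(\cdot\mid y)\big)\ge w^{\gamma}$.
3. *At one specified coordinate outside $M_0$, a posterior sample has the same sign as the true image with probability at least $0.99$. The sampler achieves this with probability at most $0.51$.*

Nothing is assumed about the size of the perturbation outside the box. Hence every fixed convolutional architecture that can express $f_K$, and depends continuously on its weights, has a nonempty open set of hard weights. Part 3 shows that the failure can affect the uncertainty estimate of an individual pixel. Without perturbations, it can affect almost every pixel.

**Theorem 2.** *Assume LPN. For every $\sigma,\theta>0$ there are $K$ and efficiently samplable masks such that the following holds for $f_K$ and all large $w$. On the first two channels, which are unobserved and have unit variance, the posterior mean has mean square error at most $\theta$ per coordinate. Every efficient estimator has error at least $1-\theta$.*

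These masks are structured. A multiscale flow can generate the same structure from its own latents.

**Theorem 3.** *Assume LPN. For every $\sigma>0$ there is a finite list of weights defining flows on rectangular images of growing dimension $d$, with the following properties. Each flow is one additive coupling layer followed by a fixed scaling of channels. Its conditioner is a ReLU network with $O(\log d)$ scales, with the same weights at every scale. For the denoising problem $y=x+\sigma\xi$, every sampler of size polynomial in $d$ has expected total variation error $1-o(1)$.*

Because Theorem 1 tolerates perturbations, its proof also applies to weights that nobody designed, and to exact conditioning.

**Corollary 4.** *Assume LPN, and fix $\sigma\ge0$ and $\theta>0$. Consider an additive coupling layer with two unchanged channels. Its conditioner is a $3\times3$ convolution into $h$ ReLU units, followed by a $1\times1$ convolution into $c'$ channels. Draw all weights and biases independently from $\mathcal N(0,1)$. If $h$ is large enough, and $c'$ is large enough given $h$, then with probability at least $1-\theta$ the layer admits masks for which conclusions 1–3 of Theorem 1 hold. Neither $h$ nor $c'$ depends on $w$.*

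**Proposition 5.** *Under exponential LPN, the masks in Theorem 1 can be chosen so that conclusion 1 holds for all samplers of size $2^{w/(\log w)^C}$, where $C$ is an absolute constant. Conversely, for every fixed Lipschitz convolutional flow and $\sigma>0$, time $2^{O(w\log w)}$ suffices for expected total variation error $o(1)$ with any mask.*

The proofs are in Appendices A and B.

## 4 Protected Computation Inside a Posterior

**Masks as linear systems.** Write the signs of the side latents as bits $u_e$. Observing $x_{v,S}$ gives a noisy reading of the parity $\sum_{e\in S}u_e$. A mask therefore selects a local system of equations over $\mathbb F_2$.

The bits $u$ are uniform and need not satisfy this system. However, if $u'$ is a second explanation of the same observation, then $u+u'$ satisfies most of it. We place a computation in this difference. The equations compute a linear encoding $s\mapsto Gs$, and further observed channels give noisy readings of the result. This is an LPN instance.

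**Two obstacles.** First, $u+u'$ violates a constant fraction of the equations, and one violation can ruin a long computation. Second, perturbed weights and extra pixels leak information about individual bits throughout the image. Enough leaked bits would give away $s$.

**Recursive protection.** We replace each cell by a constant-size block, in which every bit is split into shares and every share is repeated. One violated cell cannot corrupt a block, and one revealed cell cannot expose it. Repeating the replacement squares both failure probabilities, up to a constant factor. The result is always another system on a square grid, so the flow never changes.

**The reduction.** Protection against leakage lets us simulate $y$ from an LPN instance without knowing its secret. Protection against violations lets us read the secret from a posterior sample.

## 5 Related Work

**Hardness of posterior sampling.** Besides the results of Whang et al. (2021) and Gupta et al. (2024), inverting ReLU generators is NP-hard (Lei et al., 2019), as is finding ground states of certain lattice spin glasses (Barahona, 1982). The last two are worst-case results. Known efficient samplers need extra structure (Bruna and Han, 2024; Xun et al., 2025) or give weaker guarantees (Parulekar et al., 2025). We know of no earlier typical-case lower bound for a fixed convolutional prior or for an open set of such priors.

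**Inference on lattices.** Abbe et al. (2018) showed that noisy parities on a planar grid can determine the relative signs of distant sites. Theorem 2 uses this effect. El Alaoui and Montanari (2021) showed that a little side information removes the gap between optimal and efficient estimation on amenable graphs. In our setting, Theorem 2 exhibits a gap without side information. Theorem 1 shows that joint sampling stays hard with it.

**Spatially local cryptography.** The closest earlier construction is that of Applebaum, Ishai and Kushilevitz (2010). They obtain one-way functions from a single step of a cellular automaton, using the hardness of decoding linear codes. The idea of laying out a linear encoding in space comes from there. Their evolution is exact, whereas we must handle noise and leakage at every site.

**Faults and leakage.** Our tools have known sources. Combining repetition with parity sharing follows Shor (1995). The pairwise pads follow Ishai, Sahai and Wagner (2003). Recursive protection under geometric constraints appears in Gács (1986) and Aharonov and Ben-Or (1997), and recursion against random leakage appears in Ananth et al. (2018). Treating weak leakage as rare complete leakage follows Duc et al. (2014). Our sparse sets are the local stochastic noise of quantum fault tolerance (see Bravyi et al., 2020). What is new is a planar system that gives both protections inside the posterior of independent Gaussian latents, and its consequences for fixed flows.

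## 6 Conclusion

Conditional inference can be hard for a single small, well-conditioned convolutional flow, on its own samples and at constant noise. Perturbing the weights and the mask does not remove the difficulty. A general guarantee for pre-generators must therefore use more than these properties of the model.

Our constants are very large, and we make no claim about particular models trained on natural images. We leave open whether a fixed flow with bounded receptive field can be hard when the mask consists only of independently chosen pixels.

## A Proof of the Main Hardness Result

### A.1 Preliminaries

A *grid system* is a rectangle of cells with a subspace $C_v\subseteq\mathbb F_2^4$ for each cell $v$. An *assignment* $u$ puts a bit on each side, and adjacent cells share a side. A cell is *violated* if its four bits are not in $C_v$. An assignment is *valid* if it violates no cell.

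Some cells in the bottom row are *outputs*. They have $C_v=\mathbb F_2^4$, and $\Lambda u$ lists the bits on their top sides.

Let $G\in\mathbb F_2^{(8n+1)\times2n}$ have rows indexed by $0,\dots,8n$. The system $\mathcal N_0$ has $2n+1$ rows and $8n+1$ columns. Its cell in row $t\le2n$ and column $i$ imposes
$$\text{right}=\text{left},\qquad \text{bottom}=\text{top}+G_{it}\cdot\text{left}.$$
The first row also imposes $\text{top}=0$, and the last row consists of outputs. A valid assignment carries one bit $s_t$ along each row $t\le 2n$ and satisfies $\Lambda u=Gs$. Every $s\in\mathbb F_2^{2n}$ occurs.

### A.2 Design of the Protected System

We first replace a cell $v$ by a finite linear system. Fix a basis of $C_v^\perp$, and view each basis vector $h$ as a set of sides. Let $a,b\in[9]$ index *shares* and $i\in[9]$ index *copies*. The variables are $X_e^{a,i}$ for each side $e$, and pads $P_{h,\{a,b\}}^i$ for $a\ne b$. The equations are
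$$\sum_{e\in h}X_e^{a,i}+\sum_{b\neq a}P^i_{h,\{a,b\}}=0\quad\text{for all }h,a,i,\tag{1}$$
together with one equality for every pair of copies of every variable. For an output cell we add a variable $O$ and the equation $O=\sum_aX_{\rm top}^{a,1}$.

Next we draw this system on a grid. Take the graph joining each equation to its variables, and attach a dangling *terminal* edge to each $X_e^{a,i}$. Replace every variable by a tree of equality nodes and every equation by a tree of parity nodes, all of degree at most three.

Draw the resulting graph in a $B\times B$ block, with crossings allowed, so that each cell holds one node or pieces of at most two edges. Wires, crossings and nodes are all linear conditions on the four sides of a cell. Unused sides are unconstrained. The 81 terminals of side $e$ end on the corresponding side of the block, at fixed positions that match between adjacent blocks. In an output block, a wire from $O$ ends on top of a new output cell, at a fixed position in the bottom row. There are finitely many cell types, so one absolute constant $B$ suffices.

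Each node and edge has an *owner*. A variable owns its tree and its dangling edge. An equation owns its tree and the edges joining it to its variables. Thus a cell has at most two owners. Every solution of the linear system gives a valid assignment of the block. In it, each wire carries its owner's value or a sum of its owner's variables.

The *refinement* $\mathcal N'$ of a system $\mathcal N$ replaces every cell by its block.

**Lemma 6.** *Let $F'$ be a set of cells of $\mathcal N'$. Let $F$ consist of the cells of $\mathcal N$ whose blocks contain at least two cells of $F'$. Let $T$ consist of the outputs whose blocks meet $F'$.*

*(a) There is an efficient map $\mathrm{Dec}$, independent of $F'$, with the following property. If $u'$ violates only cells in $F'$, then $\mathrm{Dec}(u')$ violates only cells in $F$, and $\Lambda\,\mathrm{Dec}(u')=\Lambda u'$ outside $T$.*

*(b) Suppose $\kappa$ is valid for $\mathcal N$, vanishes on the sides of all cells in $F$, and has $(\Lambda\kappa)_T=0$. Then some valid $\kappa'$ for $\mathcal N'$ has $\Lambda\kappa'=\Lambda\kappa$ and vanishes on the sides of all cells in $F'$.*

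*Proof.* (a) For a side $e$ and share $a$, take the majority of the nine terminal bits. Let $\mathrm{Dec}(u')_e$ be the sum of these majorities over $a$.

Consider a non-output block with at most one violated cell. That cell has at most two owners, and each involves at most two copy indices. So at least five copy indices are involved in neither.

A variable with one of these indices has an intact tree. It therefore has a well-defined value, which agrees with its terminal if it has one. Every equation involving only these indices holds for those values. Hence these copies agree, determine the majorities, and satisfy (1). Summing (1) over $a$ cancels the pads and gives $\sum_{e\in h}\mathrm{Dec}(u')_e=0$ for every $h$.

An output cell is never violated. If its block avoids $F'$, all copies agree and $O$ equals the decoded top bit.

(b) Give each owner a share index $a$ such that all its variables have the form $X_e^{a,i}$ or $P^i_{h,\{a,b\}}$. This is possible for every owner except $O$ and its equation.

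If $\kappa_e=1$, then no cell bordering $e$ is in $F$. The blocks bordering $e$ thus contain at most two cells of $F'$ in total, with at most four owners. Choose $a(e)$ different from the share indices of those owners. Set $X_e^{a,i}=1$ exactly when $\kappa_e=1$ and $a=a(e)$.

Fix a cell and a basis vector $h$. The set of $a$ with $\sum_{e\in h}X_e^{a,i}=1$ has even size, because $\kappa$ is valid. Pair up its elements, set all copies of the corresponding pads to 1, and set the other pads to 0. Put $O=\kappa_{\rm top}$ in output blocks and 0 on unused sides. This defines a valid $\kappa'$ with the required outputs.

Now take a cell of $F'$ in the block of $v$. If $v\in F$, every variable in the block is zero. Otherwise, the share index of each of its owners differs from every $a(e)$ chosen for a side of $v$, so all variables of that owner vanish. If an owner is $O$ or its equation, then $v\in T$. In that case $\kappa_{\rm top}=0$, and its variables vanish too. ∎

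Let $\mathcal N_j$ be the result of $j\ge1$ refinements of $\mathcal N_0$. For a set $F$ of its cells, put $F_j=F$ and obtain $F_{j-1},\dots,F_0$ by the rule of Lemma 6. Let $T(F)$ be the union of the $j$ resulting sets of outputs. These sets do not depend on $G$. Every output cell in $F$ belongs to $T(F)$. Call $F$ *benign* if $F_0=\varnothing$ and $|T(F)|\le n$.

**Lemma 7.** *The outputs of valid assignments of $\mathcal N_j$ are exactly the vectors $Gs$. If $F_0=\varnothing$, then:*

*(a) From any $u$ that violates only cells in $F$, one can efficiently compute $s'$ with $\Lambda u=Gs'$ outside $T(F)$, without knowing $F$.*

*(b) Let $\kappa$ be uniform among valid assignments with $\Lambda\kappa=Gs$. Its restriction to the sides of $F$ can be sampled efficiently from $G$, $F$ and $(Gs)_{T(F)}$ alone.*

*Proof.* The first claim and (a) follow by iterating Lemma 6. For (b), find any $\tilde s$ such that $G\tilde s$ agrees with $Gs$ on $T(F)$. Iterating Lemma 6(b) gives a valid assignment that has output $G(s+\tilde s)$ and vanishes on the sides of $F$. Adding it maps the valid assignments with output $Gs$ bijectively to those with output $G\tilde s$, and preserves the restriction. We can sample uniformly from the latter set by linear algebra. ∎

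### A.3 Random Faults and Leaks

A random set $F$ is *$p$-sparse* if $\Pr[S\subseteq F]\le p^{|S|}$ for every set $S$. We use two facts.

**Local events.** Suppose each event $\{v\in F\}$ has probability at most $p$ and is determined by independent variables located within bounded distance of $v$. Then $F$ is $p^{1/\Delta}$-sparse, where $\Delta$ depends only on that distance. Indeed, any $S$ contains at least $|S|/\Delta$ cells whose events are independent.

**Unions.** The union of two arbitrarily dependent $p$-sparse sets is $2\sqrt p$-sparse. To see this, sum over the $2^{|S|}$ ways to divide $S$ between them, and use the larger part.

**Lemma 8.** *Let $\tau\le2^{-9}$ and $p=\tau/(2B^4)$. If $F$ is $p$-sparse, then each output lies in $T(F)$ with probability at most $\tau$. Moreover, $F$ is benign except with probability*
$$\beta:=27n^2\,2^{-2^j}+2^{-n}.$$

*Proof.* Define the weight of a family of sets $W$ to be $\sum_Wp^{|W|}$. Put $p_0=p$ and $p_{l+1}=B^4p_l^2$. By induction, a cell lies in $F_{j-l}$ only if $F$ contains a member of a certain family of sets of its descendants, and this family has weight at most $p_l$. Since $B^4p\le1/2$, we have $p_l\le2p\,2^{-2^l}$. The system $\mathcal N_0$ has at most $27n^2$ cells, which gives the first term of $\beta$.

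In the same way, membership of an output in $T(F)$ is witnessed by a family of weight at most $B^2\sum_lp_l\le2B^2p\le\tau$. Different outputs have disjoint descendants, so these weights multiply and $T(F)$ is $\tau$-sparse. Hence $\Pr[|T(F)|>n]\le2^{8n+1}\tau^{n+1}\le2^{-n}$. ∎

### A.4 Recovering the Secret from a Conditional Sample

Draw $G$ uniformly and place $\mathcal N_j$ in the image. Call outputs $1,\dots,8n$ *readouts*. Define a family $\mathcal S_v$ of sets of sides as follows.

- At a non-output cell, it consists of the nonzero vectors of $C_v^\perp$.
- At a readout, it consists of $\{\text{top}\}$.
- At output 0 and outside the system, it is empty.

Let $b_v(u)=(\sum_{e\in S}u_e)_{S\in\mathcal S_v}$. Write the Gaussian latents as $z=(\bar z,u)$. Here $u$ lists the signs of the side latents, and $\bar z$ contains their magnitudes and any other latents. Then $u$ is uniform and independent of $\bar z$.

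An *observation scheme* draws $y_v\sim W_v(\cdot\mid z_{N(v)})$ independently given $z$ and $G$. We call it *$(\varepsilon,\eta)$-admissible* if there is an $R$ such that the following hold for every $G$.

**(S1)** The vector $b_v(u)$ can be guessed from $y_v$ with error probability at most $\varepsilon$.

**(S2)** With probability at least $1-\varepsilon$, all entries of $z_{N(v)}$ lie in $[-R,R]$. There are laws $V_v(b)$, depending otherwise only on $\bar z$ and $G$, such that on this event
$$W_v\ge(1-\varepsilon)\times\begin{cases}(1-\eta)V_v(b_v(u))+\eta V_v(b_v(u)+1)&\text{at readouts},\\ V_v(b_v(u))&\text{elsewhere.}\end{cases}$$

**(S3)** The laws $W_v$, $V_v(b)$ and the normalized remainders in (S2) can be sampled efficiently.

Say that an assignment $u'$ *passes* if the set $D=\{v:b_v(u')\ne b_v(u)\}$ is benign.

**Proposition 9.** *For every $\ell$ and $0<\tau\le2^{-9}$ there is $\varepsilon>0$ such that every $(\varepsilon,\eta)$-admissible scheme has the following properties.*

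*(a) A posterior sample passes with probability at least $1-\beta$. If a circuit of size $t$ produces a passing assignment from $(G,y)$ with probability $\alpha$, then a circuit of size $t+\mathrm{poly}(w)$ solves LPN with probability at least $\alpha-\beta-2^{1-n}$.*

*(b) A posterior sample agrees with $u$ at output 0 with probability at least $1-\tau-\beta-2^{-n}$. Suppose LPN holds, $w=\mathrm{poly}(n)$ and $\beta=n^{-\omega(1)}$. Then efficient circuits predict this bit from $(G,y,\bar z)$ with probability at most $\frac12+\tau+n^{-\omega(1)}$.*

*Proof.* Let $p$ be as in Lemma 8.

**Posterior samples pass.** Let $E(u,y)$ be the set of cells where the guess in (S1) differs from $b_v(u)$. For small $\varepsilon$ and every $G$, the fact on local events makes this set $(p/2)^2$-sparse. If $u'$ is a posterior sample, then $(u',y)$ has the same law as $(u,y)$. Thus $D\subseteq E(u,y)\cup E(u',y)$ is $p$-sparse, and Lemma 8 applies.

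**A passing assignment reveals the secret.** Generate the signs as
$$u=u^\circ+\kappa.$$
Here $u^\circ$ and $s\in\mathbb F_2^{2n}$ are independent and uniform. The assignment $\kappa$ is uniform among valid ones with $\Lambda\kappa=Gs$, and is zero outside the system. This leaves $u$ uniform and independent of $G$.

Since $\kappa$ is valid, $b_v(u)=b_v(u^\circ)$ away from the readouts. So $u'+u^\circ$ violates only cells in $D$. If $u'$ passes, Lemma 7(a) gives $s'$ with $\Lambda(u'+u^\circ)=Gs'$ outside $T(D)$.

A readout $i\notin T(D)$ is not in $D$. Hence $(\Lambda u')_i=(\Lambda u)_i$, and so $(Gs')_i=(Gs)_i$. Therefore $G(s+s')$ has at most $n$ ones among rows $1,\dots,8n$. The probability that any nonzero vector has this property is at most
$$2^{2n}\,2^{-8n}\sum_{i\le n}\binom{8n}{i}\le2^{-6n}\,22^n\le2^{-n}.$$
Outside this event, $s'=s$. If also $0\notin T(D)$, then $(\Lambda u')_0=(\Lambda u)_0$. This proves the first claim of (b).

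**Generating $y$ from limited information.** Call $v$ *exceptional* if its window leaves the box, or if an independent coin of bias $\varepsilon$ comes up heads. By (S2), the following procedure generates $y_v$ with the correct law.

- At a non-exceptional cell, draw from $V_v(b_v(u))$. At a readout, first add Bernoulli$(\eta)$ noise to $b_v(u)$.
- At an exceptional cell, draw from the normalized remainder if the window is in the box, and from $W_v$ otherwise.

Let $F$ consist of the cells of the system within distance $\ell$ of an exceptional cell. This set is independent of $(G,s,u^\circ,\kappa)$, and it is $p$-sparse when $\varepsilon$ is small. Apart from $G$, $\bar z$ and $u^\circ$, the procedure needs only two things: $\kappa$ on the sides of $F$, and noisy copies of the readout bits of $Gs$. When $F$ is benign, Lemma 7(b) replaces the first by the at most $n$ bits $(Gs)_{T(F)}$.

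**Embedding the LPN instance.** Sample $\bar z$, $u^\circ$ and the coins. Abort if $F$ is not benign. Otherwise enlarge $T(F)$ to a set $J$ of exactly $n$ outputs by adding readouts.

Choose a uniform invertible $U\in\mathbb F_2^{2n\times2n}$ and a uniform $r\in\mathbb F_2^n$. Set $G_J=[I\mid0]\,U$. For $i\notin J$, set $G_i=[d_i\mid\bar G_i]\,U$, where $d_i$ is uniform. For $i\ge1$, $\bar G_i$ is the $i$-th row of the LPN matrix, and $\bar G_0$ is a fresh uniform row.

Define implicitly $s=U^{-1}(r,\bar s)$. Then $(Gs)_J=r$ is known. For a readout $i\notin J$, so is
$$(Gs)_i+\nu_i=\langle d_i,r\rangle+(\bar G\bar s+\nu)_i.$$
We can therefore generate $y$, adding our own noise at readouts in $J$.

The matrix $G_J$ is uniform among those of full rank, which is within $2^{-n}$ of uniform. The other rows are independent and uniform, and $s$ is uniform and independent of $G$. So the simulated tuple $(G,\bar z,u^\circ,y,s)$ is within $\beta+2^{-n}$ of its true law in total variation. Run the circuit, compute $s'$, and return the second half of $Us'$. This proves (a).

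For the last claim of (b), suppose $0\notin T(F)$, which has probability at least $1-\tau$. Then
$$(\Lambda u)_0=(\Lambda u^\circ)_0+\langle d_0,r\rangle+\langle\bar G_0,\bar s\rangle.$$
A predictor that exceeds $\frac12+\tau$ by a non-negligible amount thus predicts the inner product of $\bar s$ with a fresh uniform vector, with non-negligible advantage. By the theorem of Goldreich and Levin (1989), such a predictor yields an efficient algorithm that finds $\bar s$ with non-negligible probability. This contradicts LPN. ∎

### A.5 Proof of Theorem 1

Take $\tau=2^{-9}$, and let $\varepsilon\le10^{-3}$ be as in Proposition 9. Put $j=\lceil\log_2n\rceil$, and take the largest $n$ with $(8n+1)B^j\le\sqrt w$. Then $n=w^{\Omega(1)}$ and $\beta\le28n^22^{-n}$. Place the system more than $\ell$ pixels from the border, and set
$$M_0=\{(v,S):S\in\mathcal S_v\}.$$
Regard the mask flips at $v$ as part of $y_v$. We check admissibility.

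**Condition (S1).** Choose $R$ so that a window leaves the box with probability at most $\varepsilon/4$, and put $\rho=\varepsilon/76$. Choose $K$ so large that, with $e$ ranging over the sides of $v$,
$$\Pr\Big[K\min_e|z_e|\le1+\max_S|z_{v,S}+\sigma\xi_{v,S}|\Big]\le\varepsilon/4.$$
If $\delta\le1$, the signs of the observed channels give $b_v(u)$ except with probability $3\varepsilon/4$.

**Conditions (S2) and (S3).** Let $\mu$ and $\mu^\circ$ be the values of $f(z)$ and $f_K(z)$ on the coordinates of $M_0$ at $v$. The vector $\mu^\circ=\mu^\circ(b_v(u))$ depends on the signs only through $b_v(u)$.

Let $V_v(b)$ have no mask flips, with values drawn from $\mathcal N(\mu^\circ(b),\sigma^2I)$ conditioned on the ball of radius $H\sigma$ about its mean. Choose $H$ so that this ball has probability at least $1-\varepsilon/8$. On the ball, the ratio of the densities of $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu^\circ,\sigma^2I)$ is at least
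$$\exp\Big(-\frac{H\|\mu-\mu^\circ\|}{\sigma}-\frac{\|\mu-\mu^\circ\|^2}{2\sigma^2}\Big).$$
For windows in the box, this exceeds $1-\varepsilon/8$ once $\delta\le10^{-3}$ is small enough. No flip occurs at $v$ with probability at least $1-\varepsilon/4$. Hence
$$W_v\ge(1-\varepsilon/2)\,V_v(b_v(u)).$$

At a readout, the support of $V_v(b_v(u)+1)$ lies within a bounded distance of $\mu$. So $W_v\ge c_0V_v(b_v(u)+1)$ for a constant $c_0\in(0,1)$. Averaging the two bounds with weights $1-\varepsilon/2$ and $\varepsilon/2$ gives (S2) with $\eta=c_0\varepsilon/2$. Rejection sampling gives (S3).

**Conclusions.** Apply $f^{-1}$ to the sampler's output and take signs. By Proposition 9(a) and LPN, the result passes with probability $\alpha=w^{-\omega(1)}$. A posterior sample passes with probability at least $1-\beta$. Given $G$ and $y$, both samples are independent of the true image. Data processing therefore gives
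$$\mathbb E\,d_{\rm TV}\ge1-\beta-\alpha,\qquad \mathbb E\,D_{\rm KL}\ge(1-\alpha)\log(1/\beta)-\log2=\Omega(n).$$
This proves parts 1 and 2.

For part 3, take the coordinate on the top side of output 0. Its signs in $x$ and $z$ differ with probability at most $\delta+\varepsilon/4$. Proposition 9(b) gives the stated bounds. ∎

## B Remaining Proofs

### B.1 Hardness of Estimation (Theorem 2)

Use $f_K$ with no mask flips. Take $\tau$ small in terms of $\theta$, and then $K$ large. The check in A.5 applies for every sufficiently large $K$.

Place the system near the top left corner, and let $e_0$ be the top side of output 0. Impose $\text{top}=\text{bottom}$ on that output cell and on the cell below it. Directly underneath, place a square $Q$ of side $w-O(\sqrt w)$ whose cells require all four bits to be equal. Observe the parity channels of these new constraints, together with both magnitude channels throughout $Q$.

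Call the new observations $y^Q$ and the old ones $y^{\rm sys}$. The only latent on which both depend is $z_{e_0}$.

**The Bayes error is small.** By Proposition 9(b), $y^{\rm sys}$ determines $u_{e_0}$ with error probability at most $\tau+o(1)$. Draw $u''$ from the posterior given $y^Q$ alone, and mark the new cells that $u''+u$ violates. As in A.4, the marked set is $p$-sparse. If unmarked cells connect a side $e$ to $e_0$, then $u_e=u_{e_0}+u''_e+u''_{e_0}$.

A Peierls argument shows that such a connection is likely. Suppose two cells of $Q$ are not joined by unmarked cells. By planar duality, some marked set, connected through sides or corners, contains one of them or separates them. If it has $t$ cells, it lies within distance $t$ of one of the two. This is clear if $t$ is at least the side of $Q$. Otherwise the set fits in a $t\times t$ subsquare, whose complement in $Q$ is connected. There are at most $22^t$ such connected sets through a given cell, so the probability is at most
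$$\sum_{t\ge1}2(2t+1)^2(22p)^t=O(p).$$

Thus each sign in $Q$ can be recovered with error probability $O(\tau)+o(1)$. The magnitude channels give $|z_e|$ with mean square error $(1+\sigma^2)/K^2$. By Cauchy–Schwarz, the combined estimate has error $O(\sqrt\tau+(1+\sigma^2)/K^2)+o(1)$ per coordinate. Outside $Q$, which is a vanishing fraction of the image, predict zero. The posterior mean does at least as well.

**Efficient estimators fail.** We turn an estimator into a predictor of $\zeta=\operatorname{sign}(z_{e_0})$ from $(G,y^{\rm sys},\bar z)$. Draw fresh latents $z^\circ$ for the new cells, set $z^\circ_{e_0}=|z_{e_0}|$, and generate $y^Q$ from them. Every new parity involves an even number of sides. So $y^Q$ is also a correctly distributed observation of the side latents $\zeta z^\circ$.

Run the estimator. Let $\hat x$ and $x^\circ$ be its output and $z^\circ$, restricted to the $L$ coordinates in the first two channels of $Q$. Let $t$ be $\langle\hat x,x^\circ\rangle/\|x^\circ\|^2$ clipped to $[-1,1]$, and output a random sign with mean $t$. Proposition 9(b) gives $\mathbb E[t\zeta]\le2\tau+o(1)$. Also,
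$$\|\hat x-\zeta x^\circ\|^2\ge(t-\zeta)^2\|x^\circ\|^2\ge(1-2t\zeta)\|x^\circ\|^2.$$
Since $\mathbb E\big|\|x^\circ\|^2/L-1\big|\to0$ and $L=(2-o(1))w^2$, the error per coordinate is at least $1-4\tau-o(1)$. ∎

### B.2 Hardness of Denoising (Theorem 3)

Let $j=\lceil\log_2n\rceil$ and use images of size $(2n+2)B^j\times(8n+2)B^j$, so that $d=\mathrm{poly}(n)$. The coupling layer leaves the two side channels and one *seed* channel unchanged. It updates 15 parity channels and one *display* channel.

A cell's *type* records its subspace and whether it is a readout, output 0, or blank. Blank cells have $\mathcal S_v=\varnothing$ and refine into blank cells. There are finitely many types. The conditioner has four stages.

1. Repeat $j$ times: subsample the seed channel with stride $B$ and multiply by 8.
2. On the coarse grid, add $1/2$ and clip to $[0,1]$. Read $G$ from the resulting values, and output the one-hot type of each cell of $\mathcal N_0$. The last row and column are blank. A type depends only on the cell's bit and its position relative to the border, within distance two. A fixed zero-padded ReLU network computes it.
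3. Repeat $j$ times: apply the stride-$B$ transposed convolution that replaces a one-hot type by the types in its block. The same convolution copies the clipped value across the block.
4. Add the copied value to the display channel. Add $K\big((R\chi_{v,S})\boxplus\varphi_S\big)$ to parity channel $S$. Here $\chi_{v,S}=\mathbf 1[S\in\mathcal S_v]$ is a linear function of the one-hot type.

Finally, multiply the two side channels by a small constant $\lambda>0$. None of the weights depends on $n$.

Except with probability $O(n^28^{-j})=o(1)$, every clipped value is 0 or 1. We may therefore replace clipping by an exact threshold, which makes $G$ uniform. This changes the joint law of $(z,y)$ by $o(1)$ in total variation, and hence changes the posterior by $o(1)$ in expectation.

Averaging the observed display channel over blocks recovers $G$ with probability $1-o(1)$. So revealing $G$ changes the posterior by a further $o(1)$. Given $G$, the observed seed and display channels are independent of the other channels and can be simulated efficiently. We discard them.

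What remains is an observation scheme for the side latents, in which the latents of the parity channels count as noise. On the box, the mean of parity channel $S$ is $K\varphi_S$ if $S\in\mathcal S_v$, and zero otherwise. The means of the two side channels are within $\lambda R$ of zero.

Choose $R$ and $K$ as in A.5, and then $\lambda$ small. After rescaling each coordinate to unit noise variance, the check in A.5 applies with reference mean zero on the side channels. The scheme is admissible, and Proposition 9(a) gives expected total variation error $1-o(1)$. ∎

### B.3 Random Weights (Corollary 4)

For a single additive layer, let $z$ consist of the two unchanged channels. The latent of each observed channel joins the noise, which then has variance $1+\sigma^2>0$. The argument of A.5 needs only 15 conditioner outputs that approximate the functions $K\varphi_S$ within $\delta$ on $[-R,R]^{18}$, because the mask ignores all other outputs. The constants $K,R,\delta$ do not depend on $h$ or $c'$.

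By universal approximation, finitely many ReLU units approximate all 15 functions within $\delta/4$ on this box. Units with nearby parameters achieve $\delta/2$. As $h\to\infty$, the random hidden layer contains such units with probability tending to one.

Given such a layer, each of the 15 functions is approximated within $\delta$ by a nonempty open set of output weights. Each output channel falls in that set with positive probability, independently of the others. As $c'\to\infty$, all 15 sets are hit with probability tending to one. ∎

### B.4 Matching Time Bounds (Proposition 5)

For the lower bound, take $j=\lceil2\log_2\log_2w\rceil$ and the largest $n$ for which the system fits. Then $n\ge w/(\log w)^{O(1)}$ and $\beta=w^{-\omega(1)}$. Apply A.5 and Proposition 9(a) with exponential LPN.

For the upper bound, restrict all latents to $[-w,w]$. The expected posterior mass removed is $o(1)$, and $\|y\|\le\mathrm{poly}(w)$ with probability $1-o(1)$. On this box, the posterior log-density is $\mathrm{poly}(w)$-Lipschitz. Freezing it on cubes of sufficiently small inverse-polynomial side changes the density by a factor $1+o(1)$.

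The cube labels form a Markov random field with bounded range and $\mathrm{poly}(w)$ states per pixel. Dynamic programming over groups of $2\ell$ rows samples it in time $\mathrm{poly}(w)^{O(w)}=2^{O(w\log w)}$. Draw $z$ uniformly from the chosen cube and return $f(z)$. ∎
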